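# A SHORT PROOF OF THE $\widetilde O(H^4d^2/\epsilon^2)$ BOUND FOR REWARD-FREE REINFORCEMENT LEARNING IN LINEAR MDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit reward-free reinforcement learning in linear Markov decision processes (MDPs) with horizon $H$ and feature dimension $d$. The main theorem of Hu, Chen and Huang (2023) states that their algorithm LSVI-RFE plans $\epsilon$-optimally after $\widetilde O(H^4d^2/\epsilon^2)$ episodes of exploration. We give a short proof that uses only scalar concentration. When the two phases share one bonus, exploration is planning for the zero reward. A single induction then bounds the planning error, for all linear rewards at once, by twice any earlier exploration value. Our exploration radius is smaller than the original formula by about $\sqrt d$. A change is necessary: we exhibit a three-state MDP on which the original radii give error of order $\sqrt{d^3/K}$ after $K$ episodes.

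## 1 INTRODUCTION

In *reward-free exploration* (RFE), introduced by Jin et al. (2020a), an agent gathers trajectories before it learns its task. It must later solve each task from those trajectories alone. For linear MDPs, Hu, Chen and Huang (2023), cited below as [HCH], designed the polynomial-time algorithm LSVI-RFE. Their Theorem 4.2 gives it a sample complexity of $\widetilde O(H^4d^2/\epsilon^2)$.

The difficult part is the factor $d^2$. An optimistic value function has about $d^2$ parameters, and a direct union bound over them leads to $d^3$. The argument of [HCH] pays for this union bound during exploration and avoids it during planning. It therefore needs separate confidence sets for the two phases, Hoeffding- and Bernstein-type self-normalized inequalities, and auxiliary truncated value functions to connect the phases. It takes sixteen lemmas and seven auxiliary ones. This suggests a question:

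*Can one argument handle both phases?*

We show that it can. Our contributions are the following.

- We prove the bound for LSVI-RFE in four short lemmas. The outside tools are the Azuma–Hoeffding inequality, the elliptical potential lemma and the size of a net of a Euclidean ball.
- The guarantee holds on one event for all linear rewards simultaneously, and its lower-order terms are explicit.
- We show that the step connecting the two phases in [HCH] is incorrect, and that the bound fails for the exact radii used there. Our proof has no such step.

**Notations** We write $[n]=\{1,\dots,n\}$ and $\|y\|_\Lambda^2=y^\top\Lambda y$. The point of $[a,b]$ nearest to $y$ is $[y]_{[a,b]}$. Inequalities between functions are pointwise. The symbol $\lesssim$ hides absolute constants, and $\widetilde O$ also hides logarithms.

## 2 RELATED WORKS

**RL with Linear Function Approximation** Optimistic least-squares value iteration and the covering of its value functions come from Jin et al. (2020b). Azar et al. (2017) split an estimated value into the optimal value and a small remainder. Hu et al. (2022), He et al. (2023) and Agarwal et al. (2023) combine this split with weighted regression, as we do. The obstacle is that a weight chosen now must control the variance of all later remainders. He et al. enforce this through running minima and rare policy switches, and Agarwal et al. through an additional over-optimistic estimate. In our setting, monotonicity up to a factor of two holds automatically.

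**Reward-Free Exploration in Tabular MDPs** Kaufmann et al. (2021) and Ménard et al. (2021) bound the error for every reward by one recursively computed uncertainty function. Our zero-reward value plays the same role.

**RFE with Linear Function Approximation** Table 1 lists bounds for linear MDPs. Zhang et al. (2024) extend the design of [HCH] to general function classes and also use two different radii.

The closest argument to ours is that of [HCH]. The algorithm and its weights are theirs. Our Lemmas A.1 and A.4 rework their Lemmas A.8–A.9 and A.18–A.20, and our comparison inequality descends from their Lemma A.15. What we add is to state that comparison for every episode and every reward, including zero, and against the value of the greedy policy. No result of [HCH] is assumed.

Table 1: Leading terms of sample complexity bounds for RFE in linear MDPs.

| Work | Episodes |
|---|---|
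| Wang et al. (2020) | $\widetilde O(H^6d^3/\epsilon^2)$ |
| Zanette et al. (2020) | $\widetilde O(H^5d^3/\epsilon^2)$ |
| Chen et al. (2021) | $\widetilde O(H^4d^3/\epsilon^2)$ |
| Wagenmaker et al. (2022) | $\widetilde O(H^5d^2/\epsilon^2)$ |
| [HCH]; Zhang et al. (2024); Theorem 4.1 below | $\widetilde O(H^4d^2/\epsilon^2)$ |

## 3 PRELIMINARIES

An episodic MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, transition kernels $\mathbb P_1,\dots,\mathbb P_H$ and an initial distribution $\nu$. We write $x=(s,a)$ and $\mathbb P_hf(x)=\mathbb E_{s'\sim\mathbb P_h(\cdot|x)}f(s')$. For a reward $r=\{r_h\}$, the value of a policy $\pi$ and the optimal value vanish at step $H+1$ and satisfy

$$V_h^\pi(s;r)=\big(r_h+\mathbb P_hV^\pi_{h+1}(\cdot;r)\big)(s,\pi_h(s)),\qquad V_h^*(s;r)=\max_a\big(r_h+\mathbb P_hV^*_{h+1}(\cdot;r)\big)(s,a).$$

**Definition 3.1** (Linear MDP). There are a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_2\le1$ and unknown $\mathbb R^d$-valued measures $\mu_h$ such that, for all bounded measurable $f$,

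$$\mathbb P_hf(x)=\phi(x)^\top\mu_hf,\qquad \|\mu_hf\|_2\le\sqrt d\,\|f\|_\infty,\qquad\text{where }\mu_hf=\textstyle\int f\,d\mu_h .$$

A reward is *admissible* if $r_h=\phi^\top\theta_h$ takes values in $[0,1]$ and $\|\theta_h\|_2\le W$ for every $h$. In particular, the zero reward is admissible.

**Reward-Free Exploration (RFE)** The agent runs $K$ episodes without rewards. It is then given an admissible $r$ and returns a policy $\pi$. This policy is $\epsilon$-optimal if

$$\operatorname{Gap}(\pi;r):=\mathbb E_{s\sim\nu}\big[V_1^*(s;r)-V_1^\pi(s;r)\big]\le\epsilon .$$

## 4 ALGORITHM AND MAIN RESULTS

We restate LSVI-RFE, with radii $\widehat\beta^E,\widehat\beta^P$ and the regularizer $\lambda=1/(H\sqrt d)$ of [HCH]. Let $x_h^i=(s_h^i,a_h^i)$ be the pair visited at step $h$ of episode $i$, and let $\phi_h^i=\phi(x_h^i)$. With the weights $\sigma_{i,h}$ defined below, set for $k\in[K+1]$

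$$\Lambda_{k,h}=\lambda I+\sum_{i<k}\sigma_{i,h}^{-2}\phi_h^i\phi_h^{i\top},\qquad u_{k,h}(x)=\|\phi(x)\|_{\Lambda_{k,h}^{-1}},$$

$$\widehat{\mathbb P}_{k,h}f(x)=\phi(x)^\top\Lambda_{k,h}^{-1}\sum_{i<k}\sigma_{i,h}^{-2}\phi_h^i\,f(s_{h+1}^i).$$

Both phases use the same value iteration. Given $k$, a reward $r$ and a bonus coefficient $\gamma$, start from $V^r_{k,H+1}=0$ and compute

$$Q^r_{k,h}=r_h+\widehat{\mathbb P}_{k,h}V^r_{k,h+1}+\gamma u_{k,h},\qquad V^r_{k,h}(s)=\min\Big\{H,\max_aQ^r_{k,h}(s,a)\Big\}.\tag{1}$$

Let $\pi^r_k$ be the greedy policy for $Q_k^r$.

### 4.1 Exploration Phase

Episode $k$ follows $\pi_k^0$, computed with $r=0$ and $\gamma=3\widehat\beta^E$. This merges the intrinsic reward and the bonus of [HCH]. With $\zeta=H\sqrt\lambda/(2K\sqrt d)$, define

$$\widetilde\sigma_{k,h}^2=\max\Big\{H,\ d^2\min\big\{H,\ (\widehat{\mathbb P}_{k,h}V^0_{k,h+1}+\widehat\beta^Eu_{k,h})(x_h^k)+\zeta\big\}\Big\}.$$

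Define $\widetilde\Lambda_{k,h}$ like $\Lambda_{k,h}$, with $\widetilde\sigma$ in place of $\sigma$. Call $(k,h)$ *flagged* if $\|\phi_h^k/\widetilde\sigma_{k,h}\|_{\widetilde\Lambda_{k,h}^{-1}}>d^{-3}$. The weight is

$$\sigma_{k,h}^2=\begin{cases}Hd^3&\text{if $(k,h)$ is flagged,}\\ \widetilde\sigma_{k,h}^2&\text{otherwise.}\end{cases}$$

It is determined before $s_{h+1}^k$ is drawn.

### 4.2 Planning Phase

Given $r$, the algorithm returns $\pi^r_{K+1}$, computed with $\gamma=\widehat\beta^P$. The pseudocode of [HCH] also caps the planning bonus at $H$. Their Lemmas A.12, A.14 and A.15 analyze the uncapped bonus, and so do we.

### 4.3 Main Results

**Theorem 4.1** (Upper bound). *Let $\delta\in(0,1)$, $\iota=\log(3dHK(1+W)/\delta)$ and $\beta=60\,\iota\sqrt{dH}$. Run LSVI-RFE with $\widehat\beta^E=\beta$ and $\widehat\beta^P=3\beta$. With probability at least $1-2\delta$, every admissible reward $r$ satisfies*

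$$\operatorname{Gap}(\pi^r_{K+1};r)\lesssim\iota^3\left(\frac{dH^2}{\sqrt K}+\frac{d^4H^3+d^6H^2}{K}\right).\tag{2}$$

*In particular, for $\epsilon\le\min\{H/d^2,H^2/d^4\}$, all these policies are $\epsilon$-optimal after $K=\widetilde O(H^4d^2/\epsilon^2)$ episodes.*

**Remark 4.2.** This is the guarantee of [HCH, Theorem 4.2]. Their proof also discards lower-order terms and concludes only for sufficiently small $\epsilon$. It treats a fixed reward, whereas (2) is uniform in $r$. Our radii are within the orders $\widetilde O(d\sqrt H)$ and $\widetilde O(\sqrt{dH})$ in their statement, but differ from the exact formulas in their appendix. Section 6 shows that the bound is false for those formulas.

**Remark 4.3** (Computational Tractability). Recursion (1) needs $V^r_{k,h+1}$ only at the stored states. With rank-one updates of the inverse matrices, exploration costs $O(d^2|\mathcal A|HK^2)$ arithmetic operations and each planning call costs $O(d^2|\mathcal A|HK)$, as in [HCH].

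## 5 MECHANISM

With the radii of Theorem 4.1, both phases run (1) with $\gamma=3\beta$. We can therefore study the whole family $V^r_{k,h}$ at once. Each step below is one lemma of Appendix A.

**Step 1: Isolate the Properties of the Weights** A weight is large when the estimated next exploration value is large. No single sample has much influence on the regression. The sum of the squared weights is controlled by the sum of the exploration values.

**Step 2: Trade Parameters for Variance** An optimal value function has $d$ parameters and second moment at most $H\sigma^2$. A function with $d$ times as many parameters has the same confidence radius, provided its second moment is $d$ times smaller. One scalar estimate covers both cases.

**Step 3: Compare All Value Estimates** One induction proves

$$V_h^*(\cdot;r)\le V^r_{k,h}\le V_h^{\pi_k^r}(\cdot;r)+2V^0_{i,h}\qquad\text{for all }i\le k.$$

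So the remainder $V^r_{k,h}-V_h^*$ is at most twice every earlier exploration value, and the earlier weights control its second moment as Step 2 requires. For $r=0$ this reads $V^0_{k,h}\le2V^0_{i,h}$, which is why exploration needs no larger radius than planning. For $k=K+1$ it bounds the planning error.

**Step 4: Sum the Exploration Values** The elliptical potential lemma bounds $\sum_k\mathbb E_\nu V^0_{k,1}$ by $\widetilde O(dH^2\sqrt K)$ plus lower-order terms. Averaging Step 3 over $i$ gives (2).

## 6 LOWER BOUND FOR THE ORIGINAL RADII

The formulas in [HCH, Eqs. (20), (30), (32)] make $\widehat\beta^E$ about $\sqrt d$ times larger than $\widehat\beta^P$. Their Lemma A.22 recovers this factor from the identity

$$c\sqrt d\,\widetilde V_1^*(s;b)=\widetilde V_1^*(s;c\sqrt d\,b),$$

where $\widetilde V^*(\cdot;b)$ is the optimal value for the reward $b$, truncated at $H$. The identity fails because of the truncation: only its left side can exceed $H$. The next result, which is not used in proving Theorem 4.1, shows that no other argument can recover the factor.

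**Proposition 6.1.** *Let $H=2$, let $d$ be a sufficiently large odd integer, and let $K\ge d^9$. Suppose that $\widehat\beta^E\ge d\sqrt H$ and $\sqrt{dH}\le\widehat\beta^P\le K^{1/4}$. There are a linear MDP and an admissible reward with $W=1$ such that, with probability at least $0.96$, LSVI-RFE returns a policy with gap at least $\frac1{200}\sqrt{d^3/K}$. This holds with or without the cap on the planning bonus.*

For fixed $\delta$, the radii of [HCH] meet these hypotheses. Take $\epsilon=d^{-a}$ with any fixed $a\ge4$, and $K=d^2\epsilon^{-2}\operatorname{polylog}(d)$. The gap is then at least $\epsilon\sqrt d/\operatorname{polylog}(d)$, which exceeds $\epsilon$ for large $d$.

*Proof Sketch.* One action reaches a poorly explored state with probability of order $\sqrt{d^3/K}$. During exploration, the large bonuses of the other actions keep it from ever being played. During planning those bonuses are smaller, and optimism about the poorly explored state makes this action look better than the optimal one. Appendix B gives the full proof. □

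## 7 CONCLUSION

Treating exploration as planning for the zero reward reduces the analysis of LSVI-RFE to one concentration estimate, one induction and one potential argument. It also yields a guarantee that is uniform over rewards. We do not revisit the $\Omega(H^3d^2/\epsilon^2)$ lower bound of [HCH], or the factor $H$ between it and the upper bound.

## REFERENCES

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

A. Agarwal, Y. Jin, and T. Zhang. VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. *COLT*, 2023.

M. G. Azar, I. Osband, and R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.

X. Chen, J. Hu, L. F. Yang, and L. Wang. Near-optimal reward-free exploration for linear mixture MDPs with plug-in solver. arXiv:2110.03244, 2021.

J. He, H. Zhao, D. Zhou, and Q. Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. *ICML*, 2023.

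P. Hu, Y. Chen, and L. Huang. Nearly minimax optimal reinforcement learning with linear function approximation. *ICML*, 2022.

[HCH] P. Hu, Y. Chen, and L. Huang. Towards minimax optimal reward-free reinforcement learning in linear MDPs. *ICLR*, 2023.

C. Jin, A. Krishnamurthy, M. Simchowitz, and T. Yu. Reward-free exploration for reinforcement learning. *ICML*, 2020a.

C. Jin, Z. Yang, Z. Wang, and M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020b.

E. Kaufmann, P. Ménard, O. D. Domingues, A. Jonsson, E. Leurent, and M. Valko. Adaptive reward-free exploration. *ALT*, 2021.

P. Ménard, O. D. Domingues, A. Jonsson, E. Kaufmann, E. Leurent, and M. Valko. Fast active learning for pure exploration in reinforcement learning. *ICML*, 2021.

A. Wagenmaker, Y. Chen, M. Simchowitz, S. S. Du, and K. Jamieson. Reward-free RL is no harder than reward-aware RL in linear Markov decision processes. arXiv:2201.11206, 2022.

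R. Wang, S. S. Du, L. F. Yang, and R. Salakhutdinov. On reward-free reinforcement learning with linear function approximation. *NeurIPS*, 2020.

A. Zanette, A. Lazaric, M. J. Kochenderfer, and E. Brunskill. Provably efficient reward-agnostic navigation with linear value iteration. *NeurIPS*, 2020.

J. Zhang, W. Zhang, D. Zhou, and Q. Gu. Uncertainty-aware reward-free exploration with general function approximation. *ICML*, 2024.

D. Zhou and Q. Gu. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. *NeurIPS*, 2022.

## A PROOF OF UPPER BOUND (THEOREM 4.1)

Throughout, $\gamma=3\beta$. We assume $K\ge\beta$, since otherwise the right side of (2) exceeds $H/60$ and there is nothing to prove. Note that $u_{k,h}$ is nonincreasing in $k$. Put $v_{k,h}=\max\{0,V^0_{k,h}(s_h^k)\}\in[0,H]$.

### A.1 Properties of the Weights

**Lemma A.1.** *For every $h\in[H]$:*

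**(W1)** $\ \sigma_{k,h}^2\ge\max\big\{H,\ d\min\{H,(\widehat{\mathbb P}_{k,h}V^0_{k,h+1}+\beta u_{k,h})(x_h^k)\}\big\}$ *for $k\le K$;*

**(W2)** $\ \sigma_{i,h}^{-2}\,u_{k,h}(x_h^i)\le(Hd^3)^{-1/2}$ *for $i<k\le K+1$;*

**(W3)** $\ \sum_{k\le K}\sigma_{k,h}^2\le HK+d^2\sum_{k\le K}v_{k,h}+3Hd^{10}\iota$.

*Proof.* We drop the index $h$. By definition $H\le\widetilde\sigma_k^2\le\sigma_k^2\le d^3\widetilde\sigma_k^2$. This gives (W1) and $\Lambda_k\succeq d^{-3}\widetilde\Lambda_k$.

For (W2), if $i$ is flagged, then $\sigma_i^2=Hd^3$, and $u_k(x^i)/\sigma_i\le1$ because $\Lambda_k\succeq\sigma_i^{-2}\phi^i\phi^{i\top}$. Otherwise $u_k(x^i)/\sigma_i\le d^{3/2}\|\phi^i/\widetilde\sigma_i\|_{\widetilde\Lambda_i^{-1}}\le d^{-3/2}$, and $\sigma_i^2\ge H$.

For (W3), the action $a^k$ is greedy, so $\widetilde\sigma_k^2\le H+d^2(v_k+\zeta)$, where $K\zeta\le H$. Lemma C.2, applied to the vectors $\phi^k/\widetilde\sigma_k$, shows that at most $2d^7\iota$ episodes are flagged. Each of them contributes $Hd^3$. □

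### A.2 High Probability Event

Let $B=W+3d^2HK$. For $w\in\mathbb R^d$ and $A\in\mathbb R^{d\times d}$, put

$$g_{w,A}(s)=\Big[\max_a\big\{\phi(s,a)^\top w+\|A\phi(s,a)\|_2\big\}\Big]_{[0,H]}.$$

With $\|w\|_2,\|w'\|_2,\|A\|_F\le B$, define the classes

$$\mathcal F_1=\{g_{w,0}\},\qquad\mathcal F_2=\big\{[g_{w,A}-g_{w',0}]_{[0,H]}\big\}.$$

**Lemma A.2.** *On an event $\mathcal E$ of probability at least $1-\delta$, the following holds for all $k\in[K+1]$, $h\in[H]$, $j\in\{1,2\}$ and $f\in\mathcal F_j$. If*

$$\mathbb P_hf^2(x_h^i)\le2Hd^{1-j}\sigma_{i,h}^2\quad\text{for all }i<k,\tag{3}$$

*then $|(\widehat{\mathbb P}_{k,h}-\mathbb P_h)f|\le\frac\beta2u_{k,h}$.*

*Proof.* We again drop $h$. For $f\in\mathcal F_j$ and $z\in\mathbb R^d$ with $\|z\|_2\le B$, set

$$\eta_i=f(s_{h+1}^i)-\mathbb Pf(x^i),\qquad\alpha_i=\big[\sigma_i^{-2}z^\top\phi^i\big]_{[-1/H,\,1/H]},\qquad G_k(z,f)=\sum_{i<k}\big(\alpha_i\eta_i-\alpha_i^2\,\mathbb Pf^2(x^i)\big).$$

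*The event.* Fix $(z,f)$. Given the history before $s^i_{h+1}$ is drawn, $\alpha_i\eta_i$ has mean zero, absolute value at most $1$, and second moment at most $\alpha_i^2\,\mathbb Pf^2(x^i)$. Since $e^y\le1+y+y^2$ for $y\le1$, we get $\mathbb Ee^{G_k}\le1$. Hence $\Pr(G_k>L)\le e^{-L}$ for every $L$.

The pair $(z,f)$ has at most $4d^j$ real parameters. Taking a $1/K$-net of each parameter ball gives at most $(3BK)^{4d^j}\le e^{8d^j\iota}$ pairs. Rounding to these nets moves $\alpha_i$ by at most $1/(HK)$ and $f$ by at most $3/K$, so it moves each summand of $G_k$ by at most $15/K$. Take $L=10d^j\iota$ and a union bound over the nets and over $k,h,j$. With probability at least $1-\delta$,

$$G_k(z,f)\le25d^j\iota\qquad\text{for all }k,h,j,\ \|z\|_2\le B,\ f\in\mathcal F_j.\tag{4}$$

This is the event $\mathcal E$.

*The error bound.* Put $S=\sum_{i<k}\sigma_i^{-2}\eta_i\phi^i$. Then

$$(\widehat{\mathbb P}_k-\mathbb P)f(x)=\phi(x)^\top\Lambda_k^{-1}(S-\lambda\mu f),\qquad\|\lambda\mu f\|_{\Lambda_k^{-1}}\le H\sqrt{\lambda d}\le\sqrt{dH}.\tag{5}$$

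By Cauchy–Schwarz, it suffices to show $\|S\|_{\Lambda_k^{-1}}\le27\iota\sqrt{dH}$. Assume $S\ne0$ and choose

$$t=\frac{d^{\,j-1/2}}{\sqrt H},\qquad z=\frac{t\,\Lambda_k^{-1}S}{\|S\|_{\Lambda_k^{-1}}}.$$

Then $\|z\|_{\Lambda_k}=t$ and $\|z\|_2\le t/\sqrt\lambda\le d^2\le B$. By (W2), $|\sigma_i^{-2}z^\top\phi^i|\le t/\sqrt{Hd^3}\le1/H$ for $i<k$, so no $\alpha_i$ is clipped. Now (4) and (3) give

$$t\|S\|_{\Lambda_k^{-1}}=\sum_{i<k}\alpha_i\eta_i\le2Hd^{1-j}\sum_{i<k}\sigma_i^{-2}(z^\top\phi^i)^2+25d^j\iota\le2Hd^{1-j}t^2+25d^j\iota .$$

Dividing by $t$ yields $\|S\|_{\Lambda_k^{-1}}\le(2+25\iota)\sqrt{dH}$, for both values of $j$. □

### A.3 Comparison of Value Functions

**Lemma A.3.** *On $\mathcal E$, for all admissible $r$, all $h\in[H]$ and all $1\le i\le k\le K+1$,*

$$\big|(\widehat{\mathbb P}_{k,h}-\mathbb P_h)V^r_{k,h+1}\big|\le\beta u_{k,h},\tag{6}$$

$$V_h^*(\cdot;r)\le V^r_{k,h}\le V_h^{\pi_k^r}(\cdot;r)+2V^0_{i,h}.\tag{7}$$

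*Proof.* We use backward induction on $h$. At step $H+1$, all terms of (7) vanish. Assume (7) at every step after $h$, for all $r,i,k$. In particular, all value estimates at those steps lie in $[0,H]$.

*Proof of (6).* This is trivial for $h=H$. For $h<H$ we use induction on $k$, for all $r$ at once. Write $V^r_{k,h+1}=V^*+f$, where $V^*=V^*_{h+1}(\cdot;r)$. By (7),

$$0\le f\le\min\{H,\,2V^0_{i,h+1}\}\qquad\text{for all }i\le k.\tag{8}$$

The Bellman equation gives $V^*=g_{w',0}$ with $\|w'\|_2\le W+H\sqrt d\le B$. Recursion (1) gives $V^r_{k,h+1}=g_{w,A}$ with $\|w\|_2\le W+K/\lambda\le B$ and $A=3\beta\Lambda_{k,h+1}^{-1/2}$, so that $\|A\|_F\le3K\sqrt{d/\lambda}\le B$. Thus $V^*\in\mathcal F_1$ and $f\in\mathcal F_2$.

The function $V^*$ satisfies (3) with $j=1$, because $\sigma_{i,h}^2\ge H$. For $i<k$, we already know (6) for episode $i$ and the zero reward. Together with (W1), it gives $\mathbb P_hV^0_{i,h+1}(x_h^i)\le\sigma_{i,h}^2/d$. By (8),

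$$\mathbb P_hf^2(x_h^i)\le2H\,\mathbb P_hV^0_{i,h+1}(x_h^i)\le2H\sigma_{i,h}^2/d,$$

which is (3) with $j=2$. Applying Lemma A.2 to $V^*$ and to $f$ proves (6).

*Proof of (7).* By (1) and (6), for all $r$ and $k$,

$$2\beta u_{k,h}\le Q^r_{k,h}-r_h-\mathbb P_hV^r_{k,h+1}\le4\beta u_{k,h}.\tag{9}$$

Hence $Q^r_{k,h}\ge r_h+\mathbb P_hV^*_{h+1}(\cdot;r)$. Since $V_h^*\le H$, the left inequality in (7) follows.

For the right inequality, let $\pi=\pi_k^r$ and $x=(s,\pi_h(s))$. Then

$$\begin{aligned}V^r_{k,h}(s)-V_h^\pi(s;r)&\le4\beta u_{k,h}(x)+\mathbb P_h\big(V^r_{k,h+1}-V^\pi_{h+1}(\cdot;r)\big)(x)\\&\le2\big(2\beta u_{i,h}+\mathbb P_hV^0_{i,h+1}\big)(x)\\&\le2Q^0_{i,h}(x).\end{aligned}$$

The first line uses (9). The second uses $u_{k,h}\le u_{i,h}$ and (7) at step $h+1$. The third uses (9) for episode $i$ and the zero reward. The left side is also at most $H$, so it is at most $2V^0_{i,h}(s)$. □

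### A.4 Summing the Exploration Values

**Lemma A.4.** *With probability at least $1-2\delta$, the event $\mathcal E$ holds and*

$$\sum_{k\le K}\mathbb E_{s\sim\nu}V^0_{k,1}(s)\lesssim\iota^3\big(dH^2\sqrt K+d^4H^3+d^6H^2\big).$$

*Proof.* Let $\bar v_{k,h}$ be the conditional mean of $v_{k,h}$ given the history before $s_h^k$ is drawn, and let $\bar v_{k,H+1}=0$. By Lemma C.1, with probability at least $1-\delta$,

$$\sum_k\bar v_{k,h}\le\sum_kv_{k,h}+H\sqrt{2K\iota}\qquad\text{for all }h\in[H].\tag{10}$$

Assume (10) and $\mathcal E$. Then $V^0_{k,h}\ge0$, so $\bar v_{k,1}=\mathbb E_\nu V^0_{k,1}$ and $\bar v_{k,h+1}=\mathbb P_hV^0_{k,h+1}(x_h^k)$. Put

$$b_{k,h}=\min\{H,\,4\beta u_{k,h}(x_h^k)\},\qquad T=\sum_{k,h}b_{k,h}+H^2\sqrt{2K\iota}.$$

By (9), $v_{k,h}\le b_{k,h}+\bar v_{k,h+1}$. Alternating this inequality with (10) shows that $\sum_k\bar v_{k,1}\le T$, and that $\sum_kv_{k,h}\le T$ for every $h$.

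It remains to bound $T$. Since $4\beta\sigma_{k,h}\ge H$, we have $b_{k,h}\le4\beta\sigma_{k,h}\min\{1,u_{k,h}(x_h^k)/\sigma_{k,h}\}$. Cauchy–Schwarz, Lemma C.2 and (W3) give

$$\begin{aligned}T&\le4\beta\sqrt{2dH\iota}\,\sqrt{H^2K+d^2HT+3H^2d^{10}\iota}+H^2\sqrt{2K\iota}\\&\lesssim\iota^{3/2}dH^2\sqrt K+\sqrt{\iota^3d^4H^3\,T}+\iota^2d^6H^2 .\end{aligned}$$

The claim follows because $T\le a\sqrt T+b$ implies $T\le a^2+2b$. □

### A.5 Proof of Theorem 4.1

On $\mathcal E$, apply (7) with $h=1$ and $k=K+1$. For every admissible $r$ and every $i\le K$,

$$\operatorname{Gap}(\pi^r_{K+1};r)\le2\,\mathbb E_{s\sim\nu}V^0_{i,1}(s).$$

Averaging over $i$ and applying Lemma A.4 gives (2). Hence $\widetilde O\big(H^4d^2/\epsilon^2+(d^4H^3+d^6H^2)/\epsilon\big)$ episodes suffice. The first term dominates in the stated range of $\epsilon$. □

**Remark A.5** (Simpler weights). The flags and the matrices $\widetilde\Lambda_{k,h}$ can be dropped. Following the form of the weights in Zhou and Gu (2022) and Zhang et al. (2024), take

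$$\sigma_{k,h}^2=\max\big\{H,\ d\,v_{k,h},\ \sqrt{Hd^3}\,u_{k,h}(x_h^k)\big\}.$$

Properties (W1) and (W2) are immediate. When the third entry is the largest, $\sigma^2=Hd^3(u/\sigma)^2$, and $u/\sigma\le1$ because $u\le\lambda^{-1/2}$. Lemma C.2 then improves the right side of (W3) to $HK+d\sum_kv_{k,h}+2Hd^4\iota$. The rest of the proof is unchanged and gives $\widetilde O(H^4d^2/\epsilon^2+H^3d^3/\epsilon)$ episodes.

## B PROOF OF LOWER BOUND (PROPOSITION 6.1)

**Hard MDP Instance** Let $d=2n+1$, $p=\frac1{100}\sqrt{d^3/K}$ and $\rho=d^5/(100K)$. In terms of the standard basis of $\mathbb R^d$, define

$$g=\frac2n\sum_{j\le n}e_j-\frac1n\sum_{n<j<d}e_j,\qquad g'=(1-p)g+pe_d .$$

The coordinates of $g$ sum to $1$, and $\|g\|_2^2=5/n$. We identify actions with their features, repeating features so that all states have the same number of actions. There are three states:

- $\mathsf L$, with actions $e_1,\dots,e_{d-1},g,g'$;
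- $\mathsf M$, with actions $e_1,\dots,e_{d-1}$;
- $\mathsf R$, with the single action $e_d$.

Let $\mu_h(\mathsf L)=0$, $\mu_h(\mathsf M)=e_d$ and $\mu_h(\mathsf R)=\sum_{j<d}e_j$. Thus $e_d$ leads to $\mathsf M$, the action $g'$ leads to $\mathsf M$ with probability $p$, and all other transitions lead to $\mathsf R$. An episode starts at $\mathsf R$ with probability $\rho$ and at $\mathsf L$ otherwise.

The reward is given by $\theta_1=p\sum_{j\le n}e_j$ and $\theta_2=e_d$. Definition 3.1 holds with $W=1$. At $\mathsf L$, the action $g$ earns $1+2p$ in total, and every other action earns at most $1+p$. So a policy that avoids $g$ has gap at least $(1-\rho)p\ge p/2$.

Let $N_k$ count the first $k$ episodes that start at $\mathsf R$. Since $\operatorname{Var}N_K\le d^5/100$, Kolmogorov's maximal inequality gives, with probability at least $0.96$,

$$|N_k-\rho k|\le d^{5/2}/2\qquad\text{for all }k\le K.$$

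We show that the returned policy avoids $g$ on this event. Recall that $\lambda=1/(2\sqrt d)$ and $2\le\sigma_{k,h}^2\le2d^3$. Below, $o(1)$ refers to $d\to\infty$.

**Exploration** We show by induction that only basis vectors are played at step 1. Suppose this holds for the first $k$ episodes. Then $\Lambda_{k+1,1}=\operatorname{diag}(\ell_1,\dots,\ell_d)$. Write $u=u_{k+1,1}$ and $\ell=\min_{j<d}\ell_j$. We have

$$\ell\le\lambda+\frac kd,\qquad\ell_d\ge\lambda+\frac{N_k}{2d^3}\ge\frac\lambda2+\frac{\rho k}{2d^3}\ge\frac{\rho}{2d^2}\,\ell=50p^2\ell .\tag{11}$$

Hence $u(g)^2$ and $u(g')^2$ are at most $(5/n+1/50)/\ell\le1/(9\ell)$. All transitions observed so far were deterministic, so $S=0$ in (5). Therefore

$$|(\widehat{\mathbb P}_{k+1,1}-\mathbb P_1)V|\le\sqrt{2d}\,u\qquad\text{whenever }0\le V\le2.\tag{12}$$

Let $V=V^0_{k+1,2}$, which lies in $[0,2]$, and $Q=Q^0_{k+1,1}(\mathsf L,\cdot)$. Since $\sqrt{2d}\le\widehat\beta^E$, (12) gives

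$$\max_{j<d}Q(e_j)\ge V(\mathsf R)+\frac{2\widehat\beta^E}{\sqrt\ell},\qquad\max\{Q(g),Q(g')\}\le V(\mathsf R)+2p+\frac{4\widehat\beta^E}{3\sqrt\ell}.$$

As $\ell\le2K/d$, we have $\widehat\beta^E/\sqrt\ell\ge\sqrt{d^3/K}=100p$. So a basis vector is played, which completes the induction.

Moreover, $Q(e_j)=(1-\lambda/\ell_j)V(\mathsf R)+3\widehat\beta^E/\sqrt{\ell_j}$ is strictly decreasing in $\ell_j\ge\lambda$, because $3\widehat\beta^E>4\sqrt\lambda$. Each visit to $\mathsf L$ thus increases a smallest $\ell_j$ with $j<d$, by an amount between $1/(2d^3)$ and $1/2$. There are at least $K/2$ such visits. Using also (11), at the end of exploration we have

$$\ell\ge\frac K{4d^4}-\frac12,\qquad\ell_d\ge\frac{d^2}{200}.\tag{13}$$

**Planning** Now let $V=V^r_{K+1,2}$ and $Q=Q^r_{K+1,1}(\mathsf L,\cdot)$. The matrices at step 2 are diagonal. The state $\mathsf R$ was visited at least $K/2$ times at that step, so its bonus is at most $2d^{3/2}K^{-1/4}$. Hence $V(\mathsf R)=1+o(1)$.

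The state $\mathsf M$ was visited $N_K\le d^5/50$ times, so some $e_j$ was played there at most $d^4/40$ times. Each such play was flagged, because $\widetilde\sigma^2\widetilde\Lambda_{jj}\le2d^2(\lambda+d^4/80)<d^6$. The $j$-th diagonal entry of $\Lambda_{K+1,2}$ is therefore at most $\lambda+d/80\le d/2$. The bonus of $e_j$ is then at least $2$, so $V(\mathsf M)=2$, with or without the cap.

At step 1, the bonuses of $g$ and $g'$ are at most $K^{1/4}/\sqrt\ell=o(1)$, so the cap does not affect them. By (12) and (13), $Q(g)=1+o(1)$. The regression estimate of $\mathbb P_1V$ at the feature $e_d$ is $2(1-\lambda/\ell_d)=2-o(1)$. Finally, $u(g')\ge(1-p)u(g)$ because $\Lambda_{K+1,1}$ is diagonal. Thus

$$Q(g')\ge(1-p)Q(g)+p\,(2-o(1))>Q(g),$$

and the returned policy avoids $g$. □

## C AUXILIARY LEMMAS

The proof of Theorem 4.1 uses the two results below. It also uses the standard fact that a Euclidean ball of radius $B$ in $\mathbb R^m$ contains an $\varepsilon$-net of at most $(1+2B/\varepsilon)^m$ points.

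**Lemma C.1** (Azuma–Hoeffding). *If $X_1,\dots,X_K$ are martingale differences with $|X_k|\le M$, then $\sum_kX_k\le M\sqrt{2K\log(1/\delta)}$ with probability at least $1-\delta$.*

**Lemma C.2** (Elliptical potential; Abbasi-Yadkori et al., 2011, Lemma 11). *Let $y_1,\dots,y_K\in\mathbb R^d$ satisfy $\|y_k\|_2\le R$, and let $Z_k=\lambda I+\sum_{i<k}y_iy_i^\top$. Then*

$$\sum_{k\le K}\min\big\{1,\|y_k\|^2_{Z_k^{-1}}\big\}\le2d\log\Big(1+\frac{KR^2}{d\lambda}\Big).$$

We apply it with $R^2=1/H$, in which case the right side is at most $2d\iota$.
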